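# Online Robust Planning without Rectangularity: A Characterization by Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Sampling plans in a Markov Decision Process with a number of simulator calls that does not depend on the number of states. Robust Sparse Sampling extends this guarantee to rectangular total-variation uncertainty through the robust Bellman equation. Uncertainty sets that couple the errors at different states are less conservative, but in general they have no Bellman equation. We determine which of them still allow state-independent planning.

We assume a finite horizon $H$, a finite action set $\mathcal A$, and models whose likelihood ratios to the simulator are at most $L$, apart from transitions to a fail state. A planner that acts near-optimally and reports its value, for every bounded history-dependent reward, exists **if and only if the uncertainty set is testable**. Testability means that boundedly many simulator calls distinguish members of the set from models that violate its guarantees. No rectangularity, convexity or dual formula is needed.

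Our planner, *Coupled Sparse Sampling*, converts any policy evaluator with error $\epsilon$ and $k$ samples per history and action into a $4\epsilon$-optimal planner with $(|\mathcal A|kL)^{O(H^2)}\epsilon^{-O(H)}$ calls. We show that the exponent $H^2$ is necessary for this conversion. Applications include hazard zones of unknown location, hidden error budgets, and minimax regret in parametric families with known likelihood ratios. The bounds concern simulator calls; the running time is doubly exponential in $H$.

## 1 Introduction

An online planner for a Markov Decision Process (MDP) chooses each action by simulating possible futures. Kearns, Mansour, and Ng (2002) showed that the amount of simulation need not depend on the number of states. Their Sparse Sampling algorithm draws a few successors for each action and applies the Bellman equation on the resulting tree.

Simulators are seldom exact. A Robust MDP (RMDP) therefore judges a policy by its worst return over a set of plausible models (Iyengar 2005; Nilim and El Ghaoui 2005). Shazman et al. (2026) introduced Robust Sparse Sampling (RSS), a state-independent planner for total-variation (TV) balls with a fail state. RSS assumes *rectangularity*: the model may be wrong at every state-action pair simultaneously. Its authors identify this as a source of over-conservatism and leave its removal open.

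Their CartPole experiment shows why the question matters. The simulator there is wrong only in a narrow hazard zone, and the planner is told where the zone lies. Suppose that only its width is known. A rectangular set must then treat every possible location as hazardous at once. The accurate description, that there is one zone somewhere, couples the states. The optimal policy may then need memory and randomization, and there is no value function of the state to back up.

We ask which uncertainty sets admit a guarantee of the RSS type. One might expect the answer to follow the boundary of dynamic programming, which essentially requires rectangularity (Grand-Clément, Si, and Wang 2024). In the setting of Section 2, the boundary is instead whether a proposed model can be checked against the set by sampling.

### 1.1 Contributions

All results assume a finite horizon, finitely many actions, and bounded likelihood ratios outside a fail state.

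- **Characterization.** Three tasks are equivalent for state-independent algorithms: testing a model against the uncertainty set, evaluating a policy robustly, and planning robustly while reporting the optimal value. The last two are required for all bounded history-dependent rewards (Theorem 1).
- **Algorithm.** Coupled Sparse Sampling (CSS) optimizes online the expected output of any bounded sampling procedure, over all assignments of finitely many labels to histories (Theorem 2). It is the only optimization tool in the proof of the characterization.
- **Lower bound.** Passing from evaluation with $k$ samples per history and action to planning can require $k^{\Omega(H^2)}$ calls, once $k$ is at least polynomial in $H/\rho$. This holds with two actions and stationary models inside a TV ball of radius $\rho$ (Theorem 3).
- **Examples.** We give testers for two non-rectangular classes with finite uniform covering numbers: parametric families with known likelihood ratios, and TV sets with an unknown radius map and a trajectory budget (Proposition 1).

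### 1.2 Related Work

Other online robust planners include tree-search methods (Dam et al. 2026; Massas and Indelman 2026) and an extension of RSS to partial observability (Kalif and Indelman 2026). These rely on robust Bellman backups. Sharma et al. (2019) plan against a misspecified prior over a parametric family. For nominal discounted MDPs, multilevel sampling gives a cost polynomial in the inverse accuracy (Beck et al. 2025), again through the Bellman equation.

For non-rectangular sets, even tabular policy evaluation is NP-hard (Wiesemann, Kuhn, and Rustem 2013). Positive results include particular couplings (Mannor, Mebel, and Xu 2012; Goyal and Grand-Clément 2023) and the average-reward criterion (Wang and Si 2026). We know of no earlier characterization of the sets that permit state-independent planning.

Our methods come from property testing. One level of CSS adapts exhaustive sampling for dense optimization (Arora, Karger, and Karpinski 1995), in the blockwise form of Goldreich, Goldwasser, and Ron (1998). The closest analogue of Theorem 2 is due to Lovász and Vesztergombi (2013): maximizing an estimable dense-graph parameter over colorings preserves estimability. We need a quantitative version for nested conditional sampling, in which the maximizer is produced online. Theorem 1 parallels the equivalence of membership and optimization for convex bodies (Grötschel, Lovász, and Schrijver 1988). The lower bound combines secret sharing (Shamir 1979) with the consistency checks of the sum-check protocol (Lund et al. 1992).

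## 2 Preliminaries

### 2.1 Robust MDPs with General Uncertainty Sets

The state space $\mathcal S$ is standard Borel, and all functions are Borel. The action set $\mathcal A$ is finite with $|\mathcal A|\ge2$. A *history* is a sequence $h=(s_0,a_0,\dots,s_t)$ of length $|h|=t\le H$, where $H\ge1$. We write $h_u$ for its prefix of length $u$ and $has'$ for a one-step extension. The simulator draws $s'\sim P^o_{s_t,a}$.

A policy $\pi$ maps histories to distributions on $\mathcal A$. A reward is a function $r(h,a)\in[-1,1]$. A discount factor can be absorbed into $r$, and truncating a discounted problem at $H$ changes returns by at most $\gamma^{H+1}/(1-\gamma)$.

Fix $L\ge1$. A *weight function* $g$ assigns a number in $[0,L]$ to each history of positive length. It is a *model* if $\mathbb E_{s'\sim P^o}[g(has')]\le1$ for all $(h,a)$. The model draws the next state with density $g$ relative to $P^o$. With the remaining probability it enters a *fail state*, after which no reward is collected. For any weight function, define

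$$
V^{\pi,g}_r=\mathbb E^{\pi}\Big[\sum_{t=0}^H r(h_t,a_t)\prod_{u=1}^t g(h_u)\Big],\tag{1}
$$

where the trajectory follows $\pi$ and $P^o$. We call the quantity in brackets a *weighted rollout*. Its absolute value is at most $W=(H+1)L^H$. For a model, (1) is the expected return.

An *uncertainty set* $\mathcal G$ is any nonempty set of models, stationary or not. The robust values are

$$
V^\pi_r=\inf_{g\in\mathcal G}V^{\pi,g}_r,\qquad V^*_r=\sup_\pi V^\pi_r .
$$

TV uncertainty with a fail state and nonnegative rewards fits this framework with $L=1$ (Section 5).

### 2.2 Sample-Based Algorithms

A *family* is a collection of instances $(s_0,P^o,\mathcal G)$ with common $\mathcal S,\mathcal A,H,L$. An example is "any simulator, with the TV ball of radius $\rho$ around it." A family on $\mathcal S=[0,1]$ can contain MDPs of every finite size, as well as continuous ones. A bound that holds over the whole family is thus state-independent.

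An algorithm knows the family but not the instance. Starting from $s_0$, it repeatedly selects an action and a history it has already generated, and calls the simulator to extend that history. It reads inputs such as $r$, $\pi$ or $g$ only at generated histories. It may be adaptive and randomized, and its computation is unrestricted.

An algorithm has *width* $k$ if, on every instance, it makes at most $k$ calls at each pair $(h,a)$. Having finite width is equivalent to having a uniform bound on the total number of calls.

### 2.3 Testers, Evaluators and Planners

A weight function $g$ is *$\epsilon$-harmful* if $V^{\pi,g}_r<V^\pi_r-\epsilon$ for some $r$ and $\pi$. Such a $g$ violates a guarantee that the uncertainty set makes.

- An **$\epsilon$-tester** is a finite-width algorithm with input $g$. It reads only $\lceil Mg\rceil$, for a fixed integer $M$ called its *precision*. It accepts each $g\in\mathcal G$, and rejects each $\epsilon$-harmful $g$, with probability at least $2/3$.
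- An **$\epsilon$-evaluator** is a finite-width algorithm that, given any $r$ and $\pi$, estimates $V^\pi_r$ with mean absolute error at most $\epsilon$.
- An **$\epsilon$-planner** is given any $r$ and acts in a real episode. At each step it makes a uniformly bounded number of calls from histories it has experienced or generated. It may keep memory between steps. Its expected return is at least $V^*_r-\epsilon$ under every $g\in\mathcal G$. Like RSS, it also reports a value: at the first step it estimates $V^*_r$ with mean absolute error at most $\epsilon$.

We clip value estimates to $[-W,W]$. Let

$$
\operatorname{dist}(g,g')=\sup_{r,\pi}|V^{\pi,g}_r-V^{\pi,g'}_r| .
$$

A tester is *strong* if it rejects, with probability at least $2/3$, every $g$ at distance more than $\epsilon$ from each member of $\mathcal G$. Every $\epsilon$-harmful $g$ is of this kind.

## 3 Coupled Sparse Sampling (CSS)

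### 3.1 Scores on Sampled Trees

After rounding, a policy, a weight function and a reward are all *labelings*: maps from histories to a finite set $B$, with $|B|\ge2$. We therefore design one procedure that optimizes over labelings.

Fix a width $k$, and put $m=|\mathcal A|k$ and $n=2m^H$. A *tree at $h$* is a complete $m$-ary tree of height $H-|h|$ whose root carries $h$. Each action owns $k$ of the $m$ child slots, and $a(j)$ denotes the owner of slot $j$. The $j$-th child of a node carrying $h'$ carries a history $h'a(j)s'$. In a *random tree*, each $s'$ is a fresh simulator draw. A tree has at most $n$ nodes.

A *score* is a function $f$ from trees with $B$-labeled nodes to $[0,1]$. An *agent* is a randomized procedure with memory that receives successive histories and labels each one. To run an agent on a tree, we copy its memory from each node to the children and continue with independent randomness. Let $v(\beta,f,h)$ be the expected score of agent $\beta$ on a random tree at $h$.

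A score may couple all branches of the tree, whereas a real episode follows only one. The agent must therefore act consistently with what it would have done on the other branches.

### 3.2 CSS Algorithm

CSS achieves this consistency by passing a new score to the next step. It draws $\ell$ groups of $C$ *reference trees* $T_{i,u}$ at the current history. These stand in for the branches that will not occur.

A *guess* $z$ consists of a common root label $b_z$ and labels for all other nodes of the reference trees. Write $T^z_{i,u}[j\leftarrow T]$ for the labeled reference tree with its $j$-th subtree replaced by $T$. For each group $i$ and action $a$, define a score on labeled trees at histories $has'$:

$$
f^z_{i,a}(T)=\frac1{kC}\sum_{j:\,a(j)=a}\ \sum_{u=1}^C f\big(T^z_{i,u}[j\leftarrow T]\big).\tag{2}
$$

The *candidate* agent $\beta_z$ outputs $b_z$. On receiving $has'$, it draws $i$ uniformly from $\{1,\dots,\ell\}$ and continues as $\mathrm{CSS}(has',f^z_{i,a})$.

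> **Algorithm 1: $\mathrm{CSS}(h,f)$**
>
> **Input:** history $h$, score $f$. **Parameters:** $\ell,C,R$. **Output:** a label and a value.
>
> 1. If $|h|=H$, return a label that maximizes $f$, together with the maximum.
> 2. Draw independent random trees $T_{i,u}$ at $h$, for $i\le\ell$ and $u\le C$.
> 3. For every guess $z$, form the candidate $\beta_z$ using (2).
> 4. Let $\hat v_z$ be the average score of $\beta_z$ in $R$ independent runs on fresh random trees at $h$. Use the same simulator draws for all $z$.
> 5. Choose $\hat z$ maximizing $\hat v_z$. Return $b_{\hat z}$ and $\hat v_{\hat z}$, and continue as $\beta_{\hat z}$.

The draws in line 4 can be shared because the simulator calls of CSS do not depend on its score (Lemma 3). The number of calls then depends only on the logarithm of the number of guesses.

## 4 Theoretical Analysis of CSS

### 4.1 Performance Guarantees

All constants hidden by $O(\cdot)$ are absolute.

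**Theorem 1 (Characterization).** *For every family as in Section 2, the following are equivalent.*

*(a) It has an $\epsilon$-tester for every $\epsilon>0$.*

*(b) It has an $\epsilon$-evaluator for every $\epsilon>0$.*

*(c) It has an $\epsilon$-planner for every $\epsilon>0$.*

*For $\epsilon\le1$, an $\epsilon$-evaluator of width $k$ yields a $4\epsilon$-planner with*

$$
(|\mathcal A|kL)^{O(H^2)}\,\epsilon^{-O(H)}\tag{3}
$$

*calls per step. This conversion also holds for a single fixed reward. For $\epsilon\le1/3$, an $\epsilon$-tester of width $k$ and precision $M$ yields a $12\epsilon$-planner with*

$$
\big(|\mathcal A|kLH\log(2M)/\epsilon\big)^{O(H^4)}\tag{4}
$$

*calls per step.*

The proof rests on the following guarantee.

**Theorem 2 (Guarantee for CSS).** *Let $\mathsf E$ be an algorithm of width $k$ with outputs in $[0,1]$. Suppose that it reads a labeling $y$, along with any other fixed inputs, and let $\Phi(y)$ be its expected output. For $\epsilon\in(0,1)$, set*

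$$
\delta=\frac{\epsilon}{2n},\quad
\ell=\Big\lceil\frac{12m^2}{\delta}\Big\rceil,\quad
C=\Big\lceil\frac{18m^2\ln(2|B|^n)}{\delta^2}\Big\rceil,\quad
R=\Big\lceil\frac{18\ln(2|B|^{\ell Cn})}{\delta^2}\Big\rceil .
$$

*There is a score $f$, determined by $\mathsf E$ and its other inputs, for which $\mathrm{CSS}(s_0,f)$ has the following properties.*

1. *It makes at most $(3Rn)^H=(|\mathcal A|k)^{O(H^2)}(\log_2|B|/\epsilon)^{O(H)}$ calls per step.*
2. *Its first value estimates $\sup_y\Phi(y)$ with mean absolute error at most $\epsilon$.*
3. *There is a random labeling $Y$ with $\mathbb E\,\Phi(Y)\ge\sup_y\Phi(y)-\epsilon$ whose labels along any fixed history have the same joint law as those of CSS.*

By rescaling, Theorem 2 applies to any bounded output range, and to infima as well as suprema.

**Proof sketch.** Complete proofs are in Appendix A. For Theorem 2, we replace a near-optimal agent in $\ell$ small increments. Each increment is a best response to a linearization of the expected score. One group of correctly labeled reference trees estimates this linearization, and the estimate is exactly (2). The best response is therefore a problem of the same kind, one level lower. CSS does not know the correct labels, so it tries them all.

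Theorem 1 applies this four times, with different labels.

| Implication | Labels | Quantity optimized |
|---|---|---|
| tester ⇒ evaluator | weights | least return among accepted weight functions |
| evaluator ⇒ planner | action distributions | greatest robust value |
| planner ⇒ evaluator | reward corrections | least optimal robust value |
| evaluator ⇒ tester | rewards and action distributions | greatest violation of a guarantee |

The same method handles regret against an oracle that knows the true model. Write $V^{*,g}_r=\sup_\pi V^{\pi,g}_r$.

**Corollary 1 (Minimax regret).** *Suppose a family has a strong $\epsilon$-tester for every $\epsilon>0$. Then for every $\epsilon>0$ there is an online procedure, with a uniformly bounded number of calls per step, whose worst-case regret over $\mathcal G$ is at most*

$$
\inf_\pi\sup_{g\in\mathcal G}\big(V^{*,g}_r-V^{\pi,g}_r\big)+\epsilon .
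$$

### 4.2 Lower Bound

An evaluator of width $k$ makes at most $2(|\mathcal A|k)^H$ calls, while (3) has exponent $H^2$. The increase is unavoidable.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $H\ge5$, $\rho\in(0,1/4]$, $k\ge(H/\rho)^{1/c}$ and $\epsilon=\rho/(20H)$. There is a family with two actions, $L=2$, and a fixed known reward with values in $\{0,1\}$, such that:*

1. *every model is a stationary kernel within TV distance $\rho$ of $P^o$ at each state-action pair;*
2. *for this reward, there is an $\epsilon$-evaluator of width $k$;*
3. *any online procedure whose robust value is within $4\epsilon$ of optimal on every instance makes at least $k^{cH^2}$ calls in some episode, even if it may call the simulator at arbitrary states.*

For these parameters, (3) is $k^{O(H^2)}$, so the bounds match up to the constant in the exponent.

Fix $H$ and $\rho$ and take the union of these families over $k$. The union has no $4\epsilon$-planner, so by Theorem 1 it is not testable. Thus shrinking a rectangular TV ball can destroy state-independence altogether.

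### 4.3 Computational Complexity

One step of CSS considers at most $Z=|B|^{\ell Cn}$ guesses. For each guess it performs $R$ runs, each with at most $n$ steps of CSS at lower heights. It therefore evaluates at most $|B|(2ZRn)^H$ scores. By (2), each of these is an average of at most $(kC)^H$ values of the original score.

The total is $\exp(\operatorname{poly}(n,\log|B|,1/\epsilon))$ evaluations of the original score. This is independent of the state space, but doubly exponential in $H$.

## 5 Examples

We now apply Theorem 1 to two non-rectangular classes. A class of functions has *uniform covering numbers* $\mathcal N(\cdot)$ if, under every probability measure, it has an $L^1$ cover of radius $\delta$ and size at most $\mathcal N(\delta)<\infty$. For functions into $[0,L]$, pseudo-dimension $d\ge1$ gives $\log\mathcal N(\delta)=O(d\log(2L/\delta))$ (Haussler 1995). We take classes to be countable to avoid questions of measurability.

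### 5.1 Shared Parameters

Let $\mathcal G=\{g_\theta\}$ be a known class of models with finite uniform covering numbers. One parameter $\theta$ governs the whole episode, so the planner may benefit from learning about it while acting.

### 5.2 Unknown Hazard Zones and Hidden Budgets

Let $\mathcal R$ be a known class of radius maps $\rho(s,a)\in[0,1]$ with finite uniform covering numbers, and let $\bar\rho\ge0$. Nature may choose any history-dependent kernel $P$ whose errors $e(h,a)=\mathrm{TV}(P_{h,a},P^o_{s,a})$ satisfy

$$
e\le\rho\ \text{ for a single }\rho\in\mathcal R,
\qquad
\sum_{t<H}e(h_t,a_t)\le\bar\rho\ \text{ along every history}.\tag{5}
$$

The planner observes neither $\rho$ nor the budget spent. A hazard zone of unknown location corresponds to a class of interval indicators. On a countable state space, "the simulator is wrong at no more than $d$ unknown state-action pairs" is a class of pseudo-dimension at most $d$. The rectangular TV ball is the case of one radius map and $\bar\rho=H$.

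Assume nonnegative rewards and a fail state. Let $\mathcal G$ consist of all $g\le1$ for which $e_g(h,a)=1-\mathbb E[g(has')]$ satisfies (5). Each such $g$ defines an allowed kernel. Conversely, given an allowed kernel $P$, let $g=\min\{1,dP/dP^o\}$, using the absolutely continuous part of $P$. Then $e_g=e$, and no policy earns more under $g$ than under $P$. Hence $\mathcal G$ gives the same robust values as the full set of kernels.

**Proposition 1.** *Both classes have strong $\epsilon$-testers for every $\epsilon>0$, and hence $\epsilon$-planners. If $\{g_\theta\}$ or $\mathcal R$, respectively, has pseudo-dimension at most $d$, then for $\epsilon\le1$ the planner makes at most $(|\mathcal A|L)^{O(H^5)}(d/\epsilon)^{O(H^4)}$ calls per step.*

The proof is in Appendix B. For a fixed discount factor and fixed $|\mathcal A|$, $L$ and $d$, the bound is quasi-polynomial in $1/\epsilon$. For shared parameters, Corollary 1 also gives near-minimax regret among all history-dependent policies.

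## 6 Conclusions

In the setting of Section 2, state-independent robust planning is possible exactly when the uncertainty set can be tested by sampling. To obtain a planner for a new set, it suffices to supply a tester. The absence of a Bellman equation has a cost in the worst case: turning a width-$k$ evaluator into a planner takes $k^{\Theta(H^2)}$ calls in the regime of Theorem 3.

**Limitations.** CSS is not practical, and we report no experiments. On rectangular TV balls, RSS is much cheaper. We do not claim that the exponents in (4) or Proposition 1 are optimal.

The bound on likelihood ratios excludes untruncated KL, $\chi^2$ and Wasserstein balls. The necessity of testability is proved for planners that report their value and handle all signed, history-dependent rewards. A set that is not testable may still be easy for a particular reward.

## Appendix A: Proofs

### A.1 Auxiliary Facts

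We use a standard consequence of Hoeffding's lemma. Suppose each of $X_1,\dots,X_N$ is an average of $q$ independent $[0,1]$-valued variables. Then, whatever the dependence between the $X_i$,

$$
\mathbb E\max_i|X_i-\mathbb EX_i|\le\sqrt{\ln(2N)/(2q)} .\tag{6}
$$

**Proposition 2.** *Let $\mathbb E^{\rm unif}$ denote expectation under $P^o$ with uniformly random actions. For all weight functions, policies and rewards,*

$$
\operatorname{dist}(g,g')\le W\min\Big\{H\|g-g'\|_\infty,\ \ |\mathcal A|^H\,\mathbb E^{\rm unif}\sum_{t=1}^H|g-g'|(h_t)\Big\},\tag{7}
$$

$$
|V^{\pi,g}_r-V^{\pi',g}_{r'}|\le W\Big(\|r-r'\|_\infty+(H+1)\sup_h\|\pi(h)-\pi'(h)\|_1\Big).\tag{8}
$$

*Proof.* Changing one factor at a time shows that the products in (1) for $g$ and $g'$ differ by at most $L^H\sum_{u=1}^H|g-g'|(h_u)$. Under any policy, the law of $h_H$ has density at most $|\mathcal A|^H$ relative to its law under uniform actions. This gives (7).

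For (8), changing the reward changes a weighted rollout by at most $W\|r-r'\|_\infty$. Changing the policy one step at a time changes the trajectory law by at most $(H+1)\sup_h\|\pi(h)-\pi'(h)\|_1$ in $L^1$. ∎

### A.2 Analysis of CSS

An agent may give different labels to two nodes that carry the same history, whereas a labeling cannot. The first lemma constructs a score under which this freedom is of no use.

**Lemma 1.** *Let $\mathsf E$ be as in Theorem 2. There is a score $f$ such that $v(y,f,s_0)=\Phi(y)$ for every labeling $y$, viewed as an agent. Moreover, for every agent $\beta$ and every $\eta>0$, some random labeling $Y$ has the same law as $\beta$ along each fixed history and satisfies*

$$
|\mathbb E\,\Phi(Y)-v(\beta,f,s_0)|\le\eta .
$$

*In particular, $\sup_\beta v(\beta,f,s_0)=\sup_y\Phi(y)$.*

*Proof.* Simulate $\mathsf E$ on a labeled tree, keeping one *representative* node for each generated history. The root represents $s_0$. Answer the $i$-th call at $(h,a)$ with the $i$-th $a$-child of the representative of $h$. This child becomes a representative if its history is new. Read all labels from representatives, and let $f$ be the output averaged over the coins of $\mathsf E$.

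Each call uses a new slot. On a random tree the answers are therefore fresh simulator draws, which proves the first claim.

Write each step of $\beta$ as a function of its memory, the current history, and one uniform random variable. Distinct representatives carry distinct histories, and the parent of a representative is a representative. So $v(\beta,f,s_0)$ is the expected output of $\mathsf E$ when $\beta$ uses an independent uniform variable at each distinct generated history.

Choose a refining sequence of finite Borel partitions of the histories that never mixes lengths and eventually separates any two histories. Give each cell of the $q$-th partition an independent uniform variable. Let $Y_q(h)$ be the label that $\beta$ gives to $h$ when, at each prefix, it uses the variable of that prefix's cell. The prefixes of one history lie in different cells, so $Y_q$ has the required law along each history.

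The two experiments can be coupled to agree until two distinct generated histories fall in one cell. Since $\mathsf E$ generates finitely many histories, the probability of this event tends to zero as $q\to\infty$. ∎

Call CSS *$\alpha$-optimal at height $d$* if, for every score and every history of length $H-d$, its expected score is at least that of any agent minus $\alpha$.

**Lemma 2.** *Suppose CSS is $\alpha$-optimal at height $d-1$. Then for every history $h$ of length $H-d$, every score $f$ and every agent $\beta$,*

$$
\mathbb E\max_z v(\beta_z,f,h)\ge v(\beta,f,h)-m\alpha-2\delta/3,
$$

*where the expectation is over the reference trees.*

*Proof.* By averaging, we may fix the root label $b$ of $\beta$ and its memory after the first step. Let $\mu^*_a$ be the law of the labeled subtree that $\beta$ produces in a slot owned by $a$. For a tuple of laws $\mu=(\mu_a)_a$, define

$$
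F(\mu)=\int f(h,b,T_1,\dots,T_m)\prod_{j=1}^m\mu_{a(j)}(dT_j).
$$

Thus $F(\mu^*)=v(\beta,f,h)$. Every law $\mu_a$ below has the same unlabeled marginal $\tau_a$, because labels do not affect how a tree is drawn.

*Constructing a guess.* Put $\mu^0=\mu^*$. For $i=1,\dots,\ell$, label the reference trees of group $i$ as follows. Give each root the label $b$. Label each subtree in slot $j$ independently, using the conditional law of the labels under $\mu^{i-1}_{a(j)}$.

These labels determine scores $f_{i,a}$ by (2). Let $\nu_{i,a}$ be the law of an $a$-subtree labeled by $\mathrm{CSS}(\cdot,f_{i,a})$, and put

$$
\mu^i=\mu^{i-1}+\frac{\nu_i-\mu^*}{\ell}
=\Big(1-\frac i\ell\Big)\mu^*+\frac1\ell\sum_{u\le i}\nu_u .
$$

After $\ell$ rounds, the labels form a guess $z$ with $v(\beta_z,f,h)=F(\mu^\ell)$.

*One increment.* The tuple $\mu^{i-1}$ depends only on earlier groups. Conditionally on those groups and their labels, the labeled subtrees of group $i$ are independent with laws $\mu^{i-1}_{a(j)}$. Let $\bar f_{i,a}(T)$ be the conditional mean of $f_{i,a}(T)$.

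Expand the product defining $F(\mu^i)$. The terms with at least two increment factors have total absolute value at most

$$
\sum_{q\ge2}\binom mq(2/\ell)^q\le4m^2/\ell^2,
$$

since $2m\le\ell$. Collecting the terms with exactly one increment factor gives

$$
F(\mu^i)-F(\mu^{i-1})\ge\frac k\ell\sum_a\int\bar f_{i,a}\,d(\nu_{i,a}-\mu^*_a)-\frac{4m^2}{\ell^2}.\tag{9}
$$

Apply the hypothesis at each history $has'$ and integrate over $s'$. This yields

$$
\int f_{i,a}\,d(\nu_{i,a}-\mu^*_a)\ge-\alpha .
$$

To replace $f_{i,a}$ by $\bar f_{i,a}$, define

$$
\Delta_{i,a}=\int\max_{\text{labels of }T}|f_{i,a}(T)-\bar f_{i,a}(T)|\ \tau_a(dT).
$$

Both $\nu_{i,a}$ and $\mu^*_a$ have unlabeled marginal $\tau_a$. Each integral in (9) is therefore at least $-\alpha-2\Delta_{i,a}$.

A fixed unlabeled tree has at most $|B|^n$ assignments of labels. For each assignment, $f_{i,a}(T)$ is an average of $C$ conditionally independent variables in $[0,1]$. By (6) and the choice of $C$, we have $\mathbb E\Delta_{i,a}\le\delta/(6m)$.

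*Summing.* Adding (9) over $i$ and using $k|\mathcal A|=m$ gives

$$
\mathbb EF(\mu^\ell)\ge F(\mu^*)-m\alpha-\frac\delta3-\frac{4m^2}\ell
\ge F(\mu^*)-m\alpha-\frac{2\delta}3 .
$$

The best guess is at least as good as the one constructed. ∎

**Lemma 3.** *The simulator calls in one step of CSS do not depend on its score, and there are at most $(3Rn)^H$ of them.*

*Proof.* We use induction on the height. There are no calls at height zero. At a positive height, the reference trees do not depend on the score.

A run in line 4 needs one random tree and, at each non-root node, the calls of one step of CSS at a lower height. By induction, these do not depend on the scores passed down. They can therefore be drawn once and used for every $z$. For each fixed $z$, the $R$ runs remain independent and have the correct law.

Let $N_d$ be the largest number of calls at heights up to $d$. Then $N_d\le\ell Cn+Rn(1+N_{d-1})$. Since $R\ge\ell C$, we obtain $1+N_d\le3Rn(1+N_{d-1})$. ∎

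**Proof of Theorem 2.** Part 1 is Lemma 3, since $R$ is polynomial in $n$, $\log_2|B|$ and $1/\epsilon$.

Put $\alpha_0=0$ and $\alpha_d=m\alpha_{d-1}+\delta$. We claim that at height $d$, CSS is $\alpha_d$-optimal and its value estimates $v^*=\sup_\beta v(\beta,f,h)$ with mean absolute error at most $\alpha_d$. This is clear for $d=0$.

For $d\ge1$ there are at most $|B|^{\ell Cn}$ guesses. Applying (6) conditionally on the reference trees gives

$$
\mathbb E\max_z|\hat v_z-v(\beta_z,f,h)|\le\delta/6 .
$$

The selected candidate thus loses at most $\delta/3$ in expectation against the best one. Together with Lemma 2, this proves $\alpha_d$-optimality. Every candidate is an agent, so $\max_zv(\beta_z,f,h)\le v^*$. Hence

$$
\mathbb E|\hat v_{\hat z}-v^*|\le m\alpha_{d-1}+2\delta/3+\delta/6\le\alpha_d ,
$$

which proves the claim.

Finally, $\alpha_H\le\delta m^H\le\epsilon/2$. Take $f$ from Lemma 1 and apply that lemma with $\eta=\epsilon/2$. Parts 2 and 3 follow. ∎

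### A.3 The Characterization

For an integer $M$, write $g^{(M)}=\min\{L,\lceil Mg\rceil/M\}$. By (7), $\operatorname{dist}(g,g^{(M)})\le WH/M$.

**Proof of Theorem 1.**

*Evaluator ⇒ planner.* Fix $r$. By (8), there is a grid $B$ of action distributions, with $\log|B|=O(|\mathcal A|\log(|\mathcal A|W/\epsilon))$, such that rounding a policy to $B$ changes every $V^{\pi,g}_r$ by at most $\epsilon$.

Apply Theorem 2 to the evaluator, with accuracy $\epsilon$ in the original units. We have $|\Phi(y)-V^y_r|\le\epsilon$ for every grid policy $y$, so

$$
V^*_r-2\epsilon\le\sup_y\Phi(y)\le V^*_r+\epsilon .
$$

The value reported by CSS therefore has mean absolute error at most $3\epsilon$.

At each step, the planner draws its action from the label $b_t$ that CSS returns. Along a fixed sequence of states, the probability that it plays $a_0,\dots,a_t$ is $\mathbb E\prod_{u\le t}b_u(a_u)$. This depends only on the joint law of the labels along the corresponding history. By part 3 of Theorem 2, the planner's return under any $g\in\mathcal G$ equals

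$$
\mathbb E\,V^{Y,g}_r\ \ge\ \mathbb E\,\Phi(Y)-\epsilon\ \ge\ V^*_r-4\epsilon .
$$

Part 1, with accuracy $\epsilon/(2W)$ after rescaling, gives (3).

*Tester ⇒ evaluator.* Take a majority vote over $O(\log(2W/\epsilon))$ runs of the $\epsilon$-tester, so that its error probability is at most $\epsilon/(2W)$. Let $M'$ be the least multiple of $M$ that is at least $WH/\epsilon$. The labels are the possible values of $g^{(M')}$. Since $\lceil Mg^{(M')}\rceil=\lceil Mg\rceil$, the tester treats $g^{(M')}$ exactly as it treats $g$.

Given $r$ and $\pi$, define $\mathsf E$ on a labeling $y$ as follows. Run the amplified tester on $y$. If it rejects, output $W$. Otherwise, output one fresh weighted rollout of $\pi$ with weights $y$. If $p(y)$ is the acceptance probability, then

$$
\Phi(y)=p(y)V^{\pi,y}_r+(1-p(y))W .
$$

There are three cases to consider.

- If $y$ is not $\epsilon$-harmful, then $\Phi(y)\ge V^{\pi,y}_r\ge V^\pi_r-\epsilon$.
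- If $y$ is $\epsilon$-harmful, then $\Phi(y)\ge W-\epsilon\ge V^\pi_r-\epsilon$.
- If $y=g^{(M')}$ with $g\in\mathcal G$, then $\Phi(y)\le V^{\pi,g}_r+2\epsilon$.

Thus $\inf_y\Phi(y)$ is within $2\epsilon$ of $V^\pi_r$. Part 2 of Theorem 2 gives a $3\epsilon$-evaluator with $(|\mathcal A|kLH\log(2M)/\epsilon)^{O(H^2)}$ calls. Its width is at most its number of calls, and substituting into (3) gives (4).

*Planner ⇒ evaluator.* We use a form of reward shaping (Ng, Harada, and Russell 1999). Fix $r$ and $\pi$. For a function $q(h,a)\in[-H-1,H+1]$, put

$$
r_q(h,a)=r(h,a)-q(h,a)+\sum_{a'}\pi(a'\mid h)\,q(h,a').
$$

We claim that

$$
V^\pi_r=\inf_qV^*_{r_q}.\tag{10}
$$

Under $\pi$, the correction $r_q-r$ has conditional mean zero at every history. Hence $V^{\pi,g}_{r_q}=V^{\pi,g}_r$ for all $g$, and so $V^*_{r_q}\ge V^\pi_r$.

Conversely, fix $g\in\mathcal G$ and define, backward from length $H$,

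$$
q(h,a)=r(h,a)+\mathbb E[g(has')U(has')],\qquad U(h)=\sum_a\pi(a\mid h)\,q(h,a),
$$

with the expectation omitted at length $H$. Since $g$ is a model, $|q|\le H+1$. For this choice,

$$
r_q(h,a)=U(h)-\mathbb E[g(has')U(has')].
$$

Under $g$, the expected return of *every* policy therefore telescopes to $U(s_0)=V^{\pi,g}_r$. So $V^*_{r_q}\le V^{\pi,g}_r$, and taking the infimum over $g$ proves (10).

Restricting $q$ to a grid of mesh $\epsilon/(2W)$ changes the infimum by at most $\epsilon$. The first step of a planner, run on the reward $r_q/(2H+3)$, is a finite-width algorithm. By (c), it can estimate $V^*_{r_q}$ with mean absolute error at most $\epsilon$ after rescaling. Theorem 2, with labels $q(h,\cdot)$, then gives a $3\epsilon$-evaluator.

*Evaluator ⇒ tester.* Define

$$
\Gamma(g)=\sup_{r,\pi}\big(V^\pi_r-V^{\pi,g}_r\big).
$$

Members of $\mathcal G$ have $\Gamma\le0$, and $\epsilon$-harmful weight functions have $\Gamma>\epsilon$.

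Put $\eta=\epsilon/30$ and $M=\lceil WH/\eta\rceil$. Use labels $(r(h,\cdot),\pi(h))$ from a grid on which rounding changes every value by at most $\eta$. Let $\mathsf E$ output the result of an $\eta$-evaluator minus one weighted rollout with weights $g^{(M)}$. Then $\sup_y\Phi(y)$ is within $4\eta$ of $\Gamma(g)$: the evaluator contributes $\eta$, the rounding of $g$ contributes $\eta$, and the grid contributes $2\eta$.

Theorem 2 now estimates $\Gamma(g)$ with mean absolute error at most $5\eta$. Accept if the estimate is at most $\epsilon/2$. By Markov's inequality, the error probability is at most $1/3$. ∎

**Proof of Corollary 1.** Apply Theorem 2 to a single weighted rollout, with action distributions as labels. This gives a finite-width algorithm that estimates $V^{*,y}_r$ with mean absolute error at most $\epsilon$, for any weight function $y$.

Now repeat the construction for "tester ⇒ evaluator" with a strong tester. On acceptance, output a weighted rollout minus this estimate. On rejection, output $2W$. Let

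$$
J(\pi)=\inf_{g\in\mathcal G}\big(V^{\pi,g}_r-V^{*,g}_r\big).
$$

The difference $V^{\pi,y}_r-V^{*,y}_r$ is $2$-Lipschitz in $y$ with respect to $\operatorname{dist}$. Every labeling either lies within $\epsilon$ of a member of $\mathcal G$ or is rejected with probability at least $1-\epsilon/(2W)$. Rounded members are accepted with at least that probability. Hence $\inf_y\Phi(y)=J(\pi)\pm O(\epsilon)$, and Theorem 2 gives an $O(\epsilon)$-evaluator for $J$.

Apply "evaluator ⇒ planner" to this evaluator. For every $g\in\mathcal G$, the resulting procedure satisfies

$$
\mathbb EV^{Y,g}_r-V^{*,g}_r\ge\sup_\pi J(\pi)-O(\epsilon).
$$

Rescaling $\epsilon$ completes the proof. ∎

### A.4 The Lower Bound

We hide a secret among the leaves of a tree. A robust policy must report it at the root. A report can be checked by local comparisons, but discovering the secret requires many leaves.

**Proof of Theorem 3.** Put $D=\lfloor(H-2)/3\rfloor$, and let $w\ge16$ be a power of two, chosen at the end. Let $\mathbb F$ be the field with $w^D$ elements. Viewing its elements as binary vectors, write $\chi_\xi(\sigma)=(-1)^{\langle\xi,\sigma\rangle}$. For uniform $\xi$,

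$$
\mathbb E_\xi[\chi_\xi(\sigma)\chi_\xi(\sigma')]=\mathbf 1\{\sigma=\sigma'\}.
$$

Set

$$
J=\Big\lfloor\frac{|\mathbb F|}{4D}\Big\rfloor,\qquad\lambda=\frac\rho2,\qquad\kappa=\frac{\lambda}{2(D+1)} .
$$

All polynomials below have degree at most $J$, and $\operatorname{top}(p)$ denotes the coefficient of $X^J$.

*Secrets.* Nodes are words $v$ over $\mathbb F$ of length at most $D$. The root $\varnothing$ receives a uniform secret $\sigma_\varnothing\in\mathbb F$. Each non-leaf $v$ draws a uniform polynomial $p_v$ with $\operatorname{top}(p_v)=\sigma_v$, and its child $v\zeta$ receives $\sigma_{v\zeta}=p_v(\zeta)$. Each outcome defines one instance.

The secrets of any fixed set of fewer than $(J+1)^D$ leaves are jointly independent of $\sigma_\varnothing$. We prove this by induction on the depth, the case of depth zero being trivial. At most $J$ children of the root have $(J+1)^{D-1}$ or more of these leaves below them. The secrets of those children are at most $J$ values of $p_\varnothing$, so they are jointly uniform and independent of $\sigma_\varnothing$. Below each remaining child, the chosen leaf secrets have a law that does not depend on that child's secret, by induction. The subtrees are independent given $p_\varnothing$, which completes the induction.

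*The simulator.* The actions are $\pm1$, and the episode starts at the root. From a node $v$, action $+1$ starts an *audit* with probability $1/(D+1-|v|)$ and otherwise moves to a uniform child.

The transition that starts an audit also reveals a fair bit $i$. The next $2D$ transitions reveal uniform elements $\zeta,\xi\in\mathbb F$, one base-$w$ digit at a time. The resulting state is the *entry* $\omega=(v,i,\zeta,\xi)$. States record everything revealed so far. Before an entry is reached, action $-1$ leads to an absorbing state *lose*.

At an entry, action $a$ leads to *win* with probability $\frac12+\lambda a\,u^o(\omega)$ and otherwise to *lose*, where

$$
u^o(v,i,\zeta,\xi)=\mathbf 1\{|v|=D,\ i=0\}\,\chi_\xi(\sigma_v).
$$

The state *win* pays $1$ and moves to *lose*. All other rewards are zero. Any win occurs by time $3D+2\le H$.

*The uncertainty set.* Nature freely chooses a polynomial $p'_v$ for every non-leaf and an element $\sigma'_v$ for every non-root node. It adds $\lambda a\,u(\omega)$ to the winning probability, where

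$$
\begin{aligned}
u(v,0,\zeta,\xi)&=\mathbf 1\{|v|<D\}\,\chi_\xi(\operatorname{top}(p'_v))-\mathbf 1\{|v|>0\}\,\chi_\xi(\sigma'_v),\\
u(v,1,\zeta,\xi)&=\mathbf 1\{|v|<D\}\,\big(\chi_\xi(\sigma'_{v\zeta})-\chi_\xi(p'_v(\zeta))\big).
\end{aligned}
$$

The change is at most $2\lambda=\rho\le1/4$, and the nominal probabilities at entries lie in $[3/8,5/8]$. This proves part 1, with $L=2$.

*The robust value.* Each entry is reached by a unique history. Let $x(\omega)$ be the probability that the policy plays $+1$ along that history and then answers $+1$, minus the corresponding probability of answering $-1$. Define

$$
O_v(\sigma)=\mathbb E_{\zeta,\xi}[x(v,0,\zeta,\xi)\chi_\xi(\sigma)],\qquad
S_{v,\zeta}(\sigma)=\mathbb E_\xi[x(v,1,\zeta,\xi)\chi_\xi(\sigma)].
$$

If the policy always continues, the audited level is uniform on $\{0,\dots,D\}$. Nature's choices enter the return in separate terms, so minimizing over them gives

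$$
V^\pi=V^{\pi,o}+\kappa\sum_{j<D}\mathbb E_{|v|=j}\big[I_v+\mathbb E_\zeta K_{v,\zeta}\big].\tag{11}
$$

Here $V^{\pi,o}$ is the nominal value, and

$$
I_v=\min_p\big[O_v(\operatorname{top}(p))-\mathbb E_\zeta S_{v,\zeta}(p(\zeta))\big],\qquad
K_{v,\zeta}=\min_\sigma\big[S_{v,\zeta}(\sigma)-O_{v\zeta}(\sigma)\big].
$$

*A good policy.* Always continue. Answer $\chi_\xi(\sigma_v)$ when $i=0$, and $\chi_\xi(p_v(\zeta))$ when $i=1$ and $v$ is not a leaf. Then $V^{\pi,o}=\frac12+\kappa$ and $K_{v,\zeta}=0$. Distinct polynomials agree at no more than $J$ points, so $I_v\ge-J/|\mathbb F|$. By (11),

$$
V^*\ge\tfrac12+\tfrac34\kappa .\tag{12}
$$

*Planning is expensive.* Let nature choose $p'_v=p_v$ and $\sigma'_v=\sigma_v$. Then $u^o+u$ vanishes except at root entries with $i=0$, where it equals $\chi_\xi(\sigma_\varnothing)$. Every policy or online procedure therefore has robust value at most $\frac12+\kappa\,O_\varnothing(\sigma_\varnothing)$.

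Suppose a procedure always makes fewer than $(J+1)^D$ calls in an episode, and run it along the history of a root entry. Reveal $\sigma_v$ to it whenever it calls the simulator at an entry of a leaf $v$. Nothing else that it sees depends on the instance.

Fix its coins and the random variables that drive the simulator. A given transcript then occurs exactly when the leaves named in it have the secrets named in it. By the independence proved above, the probability of this event does not depend on $\sigma_\varnothing$. The procedure's actions are thus independent of $\sigma_\varnothing$.

Only $\xi=0$ can now contribute on average over instances, so $\mathbb E\,O_\varnothing(\sigma_\varnothing)\le1/|\mathbb F|\le1/4$. By (12), the loss on some instance is at least

$$
\kappa/2\ge\rho/(4H)>4\epsilon .
$$

*Evaluation has small width.* Estimate $V^{\pi,o}$ with $O(\epsilon^{-2})$ rollouts. Next draw $O(\epsilon^{-2})$ independent uniform root-to-leaf paths, repeating each simulator call until it moves to a child. For every node on these paths, generate all of its audit states by repeated calls, and read $\pi$ there.

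This determines $I_v$ and $K_{v,\zeta}$ along each path. Each path then gives an unbiased estimate of the second term of (11), of absolute value at most $4\kappa D\le1$. The total mean absolute error can be made at most $\epsilon/2$.

There are $O(\epsilon^{-2}Hw^{2D})$ required transitions, each of probability at least $1/(wH)$. Cap the attempts for each at $O(wH(D\log w+\log(H/\epsilon)))$, and output zero if a cap is reached. This happens with probability at most $\epsilon/2$. After clipping to $[0,1]$, we have an $\epsilon$-evaluator. Each path requires at most $w$ transitions from any one history, so the width is at most $(wH/\rho)^{c_0}$ for an absolute constant $c_0$.

*Parameters.* Let $w$ be the largest power of two not exceeding $k^{1/(2c_0)}$. If $c\le1/(2c_0)$, then $k^{1/(2c_0)}\ge H/\rho\ge20$. Hence $w\ge16$, $w\ge k^{1/(4c_0)}$, and the width is at most $k$. This proves part 2.

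Finally, $4D\le w^{D/2}$ and $D\ge H/7$. For small enough $c$,

$$
(J+1)^D\ge\Big(\frac{w^D}{4D}\Big)^D\ge w^{D^2/2}\ge k^{cH^2},
$$

which proves part 3. ∎

## Appendix B: Further Details on the Examples

We use the following uniform convergence bound (Pollard 1984, Chapter II). Let a countable class of $[0,b]$-valued functions have uniform covering numbers $\mathcal N'$. With $q$ independent samples, the probability that some empirical mean is off by more than $\eta$ is at most

$$
8\,\mathcal N'(\eta/8)\exp\big(-q\eta^2/(128b^2)\big).
$$

**Proof of Proposition 1.** Put $\delta=\epsilon/(W|\mathcal A|^H)$. For an input $g$, we define a class of nonnegative *violations* $\psi$, which are functions of a trajectory, with two properties:

- If $g\in\mathcal G$, then some violation is identically zero.
- If $\mathbb E^{\rm unif}\psi\le\delta$ for some violation, then $g$ is within distance $\epsilon$ of a member of $\mathcal G$.

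*Shared parameters.* Take $\psi_\theta=\sum_{t=1}^H|g-g_\theta|(h_t)$. The first property is immediate, and the second follows from (7).

*Hazard zones and budgets.* Write $e_t=e_g(h_t,a_t)$ and $\rho_t=\rho(s_t,a_t)$, and take

$$
\psi_\rho=\sum_{t<H}(e_t-\rho_t)_++\Big(\sum_{t<H}e_t-\bar\rho\Big)_+ .
$$

The first property follows from (5). For the second, define

$$
e'_t=\min\Big\{e_t,\ \rho_t,\ \Big(\bar\rho-\sum_{u<t}e_u\Big)_+\Big\}.
$$

This is a function of $(h_t,a_t)$. It satisfies (5), and $\sum_t(e_t-e'_t)\le\psi_\rho$.

Set $g'=1-(1-g)\,e'/e_g$, with $g'=g$ where $e_g=0$. Then $e_{g'}=e'$, so $g'\in\mathcal G$. Also $\mathbb E_{s'}|g-g'|=e_g-e'$ at each pair $(h,a)$. Inequality (7) now gives the second property.

*The tester.* In both cases the violations take values in $[0,2HL]$. Their uniform covering numbers at radius $\eta$ are at most $\mathcal N(\eta/H)$. To see this, cover the original class under the average of the $H$ time marginals of the given measure.

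Draw $\operatorname{poly}(HL/\delta)\cdot\log(2\mathcal N(\delta/(64H)))$ trajectories with uniform actions. With probability at least $5/6$, all empirical mean violations are within $\delta/8$ of their expectations.

The violations on these trajectories can be computed to within $\delta/8$, with probability at least $5/6$, using precision $M=\lceil32H/\delta\rceil$. For shared parameters, only rounding is involved. For hazard zones, estimate each $e_t$ to within $\delta/(16H)$ by additional simulator calls, using Hoeffding's inequality and a union bound.

With probability at least $2/3$, we therefore know $\inf_\psi\mathbb E^{\rm unif}\psi$ to within $\delta/4$. Accepting when the estimate is at most $\delta/2$ gives a strong $\epsilon$-tester.

With pseudo-dimension at most $d$, its width and precision are polynomial in $d$, $(|\mathcal A|L)^H$ and $1/\epsilon$. Substituting into (4), with $\epsilon/12$ in place of $\epsilon$, gives the stated bound. ∎
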